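\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Finite-size scaling in random $(2+p)$-SAT\\ on both sides of the tricritical point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the critical window of random $(2+p)$-SAT, with a Poisson number of clauses on $N$ variables, for every fraction $p<1$ of 3-clauses except one. Let $p_c$ be the value at which the satisfiability threshold leaves the line imposed by the 2-clauses. We prove that the window has width of order $N^{-1/3}$ for $p<p_c$ and of order $N^{-1/2}$ for $p>p_c$. Away from $p_c$ the exponent $\nu$ therefore takes only the values $3$ and $2$, which excludes the continuously varying exponents suggested by numerical work. The proof uses neither the value of $p_c$ nor a search algorithm. Its main step is a renormalization argument that carries satisfiability from a small fixed distance below the 2-SAT line down to the distance $N^{-1/3}$. The point $p=p_c$ is left open.
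\end{abstract}

\section{Introduction}

Boolean satisfiability is the prototype of an NP-complete problem, and its random version is the standard setting in which computational hardness is compared with the phase transitions of diluted spin glasses. One draws $\gamma N$ clauses on $N$ variables, each the OR of $k$ random literals. As $\gamma$ grows, the probability of having a solution falls from nearly one to nearly zero across a critical window, whose width is written $N^{-1/\nu}$.

For a single clause length the exponent is now known. When $k=2$ the transition is at $\gamma=1$ and $\nu=3$ \cite{BBCKW}, and the profile inside the window has recently been computed \cite{Rav}. When $k\ge3$, Wilson proved $\nu\ge2$ \cite{Wilson}, Carenini obtained a polynomial upper bound on the width \cite{Carenini}, and variance estimates of OpenAI give $\nu=2$ \cite{OpenAI}.

To follow the passage between these two behaviors, Monasson, Zecchina, Kirkpatrick, Selman and Troyansky studied the $(2+p)$ model, in which a fraction $p$ of the clauses have length three and the others have length two \cite{MZKST}. Replica computations predict a tricritical point near $p=0.4$ \cite{MZKST,MZ}. Below it the transition should be continuous and lie on the 2-SAT line $\gamma=1/(1-p)$. Above it the transition should come earlier, with a finite fraction of the variables freezing at once. Achlioptas, Kirousis, Kranakis and Krizanc proved that the threshold does leave the 2-SAT line, at a point $p_c$ between $2/5$ and $0.7$ \cite{AKKK}.

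The simulations of \cite{MZKST} suggested that $\nu$ is constant below the tricritical point and changes with $p$ above it. Leone, Ricci-Tersenghi and Zecchina \cite{LRZ} examined this question in an XOR version of the model, where much larger samples can be solved. Their data gave $\nu=3$ in the continuous regime, followed by a range of $p$ with exponents strictly between $3$ and $2$. They took this as support for a $p$-dependent exponent in $(2+p)$-SAT, and as a sign that the order of a transition does not fix its exponent.

In this paper we answer the question for $(2+p)$-SAT itself, at every $p\in[0,1)$ other than $p_c$. We prove that $\nu=3$ for $p<p_c$ and $\nu=2$ for $p>p_c$. We also show that the number of frozen variables at the transition is of order $N$ above $p_c$, and of order $N^{2/3}$ below it, the latter after averaging over $p$.

The harder case is $p<p_c$. The definition of $p_c$ provides solutions only when the density of 2-clauses is $1-\eps$ with $\eps$ fixed as $N\to\infty$. It supplies no algorithm whose run could be followed to $\eps\approx N^{-1/3}$. Interpolation between sizes does not help directly, since it deduces satisfiability of large systems from that of small ones at the same densities. We instead compare a large system close to the 2-SAT line with a small system farther from it, letting one literal of the small system stand for a block of literals of the large one. Making this comparison at many block sizes shows that $\eps$ can be halved at a very small cost in 3-clauses, and the step can then be iterated.

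Several ingredients come from earlier work. We use the interpolation method for diluted systems \cite{FL,PT,BGT}, the idea of Aizenman, Sims and Starr of taking a large system as the trial state \cite{ASS}, and a perturbation in the spirit of stochastic stability \cite{AC}. Our third-order expansion is a rigorous relative of the replica expansion in \cite{MZ}. Replacing a short clause by many longer ones is a device of \cite{Friedgut,Carenini}. For $p>p_c$ we bound the variance of a hitting time by the influence of single clauses, as in \cite{OpenAI}. The influence estimates there need clauses of length at least three, so we give a different one.

\section{Model definition and outline of the results}

A random literal is uniform among the $2N$ literals, and a random $k$-clause is the OR of $k$ independent random literals. Write $\Po(a)$ for a Poisson variable of mean $a$. The formula $F_N(\rho,\Delta)$ is the AND of $\Po(\rho N)$ random 2-clauses and $\Po(\Delta N)$ random 3-clauses, all independent. Let $P_N(\rho,\Delta)$ be the probability that it is satisfiable.

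The $(2+p)$ model is the ray $\rho=(1-p)\gamma$, $\Delta=p\gamma$, on which we write $P_N^p(\gamma)$. For $0<a<1/2$ the \emph{critical window} is the interval $\{\gamma: a<P_N^p(\gamma)<1-a\}$, and $W_N(p,a)$ is its length. The tricritical point is defined by
\[
\Delta_c=\sup\{\Delta:\ P_N(\rho,\Delta)\to1\text{ for every }\rho<1\},\qquad p_c=\frac{\Delta_c}{1+\Delta_c}.
\]

\begin{theorem}\label{main}
Fix $p$ and $a$, and let $N\to\infty$.

(a) If $0\le p<p_c$, the window lies within $O(N^{-1/3})$ of $1/(1-p)$. If moreover $a$ is small enough, then $W_N(p,a)=\Theta(N^{-1/3})$.

(b) If $p_c<p<1$, the window stays at a positive distance below $1/(1-p)$, and $W_N(p,a)=\Theta(N^{-1/2})$.
\end{theorem}

The content of the theorem lies in its upper bounds. These also hold when the formula has exactly $\lfloor\rho N\rfloor$ and $\lfloor\Delta N\rfloor$ clauses, each on distinct variables. Indeed, with probability bounded below, our formula has no repeated variable in a clause and both of its clause counts are at most the prescribed ones. The same is true with ``at least''. So the probabilities of satisfiability and of unsatisfiability grow by at most a constant factor in that ensemble.

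Part (a) rests on the following criterion, whose hypothesis involves a single distance from the 2-SAT line.

\begin{theorem}\label{criterion}
There is an absolute constant $C_*$ with the following property. Let $\Delta\ge0$ and $0<\delta\le1/2$. Suppose that $P_N(1-\eta,\Delta+\delta)\to1$ for one value $0<\eta\le\delta^{C_*/\delta}$. Then there is $C<\infty$ such that
\[
1-P_N(1-\eps,\Delta)\le C\,(N\eps^3)^{-1/20}\qquad\text{for all $N$ and all }0<\eps<1 .
\]
In particular, this conclusion holds for every $\Delta<\Delta_c$.
\end{theorem}

To describe the order of the transition, let $\gamma$ increase by adding clauses one at a time. Let $b_N$ be the number of frozen variables of the last satisfiable formula, that is, of variables taking the same value in all its solutions.

\begin{theorem}\label{backbone}
If $p_c<p<1$, then $N/b_N$ is bounded in probability. If $p$ is drawn uniformly from an interval $[p_1,p_2]$ with $0\le p_1<p_2<p_c$, then both $b_N/N^{2/3}$ and its inverse are bounded in probability.
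\end{theorem}

We say that a constraint $G$ \emph{kills} a formula $F$ if $F$ is satisfiable and $F\wedge G$ is not. The order parameter $x=x(F)$ is the probability that a random literal kills $F$. A satisfiable formula has $2Nx$ frozen variables, so $x\le1/2$. A disjunction kills $F$ exactly when each of its parts does. Hence a random $k$-clause kills with probability $x^k$, and
\begin{equation}\label{russo}
\partial_\rho P_N=-N\,\E x^2,\qquad \partial_\Delta P_N=-N\,\E x^3 .
\end{equation}
These identities remain valid when an independent formula, with a law not depending on $(\rho,\Delta)$, is added. We use interpolation in the following form.

\begin{lemma}\label{interp}
Let $\mathcal G_0,\mathcal G_1$ be Poisson processes of constraints with finite intensities. Suppose that for every satisfiable formula, the constraints that kill it have at least as much intensity in $\mathcal G_0$ as in $\mathcal G_1$. Then for every $F$, the formula $F\wedge\mathcal G_1$ is at least as likely to be satisfiable as $F\wedge\mathcal G_0$.
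\end{lemma}

\begin{proof}
Interpolate linearly between the intensities. The derivative of the probability of satisfiability is the expected difference of the two killing intensities.
\end{proof}

\section{Statistical mechanics analysis}

This section proves one renormalization step. A satisfiable system at distance $\eta$ from the 2-SAT line allows us to halve the distance $\eps$ in a larger system, at a cost which is a power of $\eta$.

\begin{proposition}\label{step}
There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\delta\le1$, $0<\eta\le c_0\delta$ and $\Delta_1\le6$, and suppose that for some $n$
\begin{equation}\label{hyp}
P_n(1-\eta,\Delta_1)\ge1-\eta .
\end{equation}
Put $\tau=C_0\eta^{c_0\delta}$. If $\eps\le\eta$, $N\eps^3\ge(n/\eta)^{20}$ and $\tau\le\Delta\le\Delta_1-\delta$, then
\[
P_N(1-\eps,\Delta-\tau)\ge P_N(1-2\eps,\Delta)-C_0(N\eps^3)^{-1/20}.
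\]
\end{proposition}

The idea is as follows. Let $u$ be the response of $x$ to one extra unit clause. To third order, the cavity equation reads $\eps\av{x^2}=\frac32\av{xu+\Delta x^3}$, while (\ref{hyp}) gives $\av{xu+\Delta_1x^3}\le0$. These two relations are incompatible when $\Delta<\Delta_1$. We prove versions of both with a cutoff, up to a boundary term that lives near the cutoff. The incompatibility then forces the weight of $\av{x^3}$ to grow geometrically from one scale to the next. This makes $\eps\av{x^2}$ much smaller than $\av{x^3}$, which by (\ref{russo}) is what we need.

\subsection{A perturbed ensemble}

In this section $c$ and $C$ denote positive absolute constants, and $c_0$ is taken small enough. Put
\[
m=(N\eps^3)^{1/20},\qquad U=m^8/\eps,\qquad \xi=\frac1{mN},\qquad \theta=\eta^{1/8}.
\]
Then
\begin{equation}\label{sizes}
m\ge n/\eta,\qquad U\le N^{2/5},\qquad \frac{U^2}{\eps N}=m^{-4},\qquad U^{-3}\le\xi .
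\end{equation}
The \emph{block sizes} are the numbers $K_i=2^{-i}/\eps$ with $0\le i<J=\lfloor\frac1{32}\log_2(1/\eta)\rfloor$. Each block size $K$ satisfies $K\ge1$ and $\eta^{1/32}\le K\eps\le1$. Until the last step of the proof, $(\rho,\Delta)$ is any point with $1-3\eps\le\rho\le1-\eps$ and $0\le\Delta\le\Delta_1-\delta$.

A \emph{gadget} is a random formula built with AND and OR from independent random literals, its shape being independent of the literals. Every gadget is implied by the AND of its literals. Primes denote independent copies. The \emph{Poisson gadget} $G(a,b)$ is the AND of $\Po(a)$ literals and $\Po(b)$ 2-clauses, and its \emph{mass} is $a+b$. For $G=G(a,b)$ we write $G_t=G(ta,tb)$. Two cases have names:
\[
A_h=G(h,0),\qquad \Pi=G(\rho,\tfrac32\Delta).
\]
The gadget $\Pi$ is the constraint that a new variable imposes on the others once its value is chosen.

For a block size $K$, the \emph{block literal} $B$ equals $A_K$ with probability $\theta$ and is the constant ``true'' otherwise. Let $\hat\Pi$ be the AND of $\Po(1-\eta)$ copies of $B$ and $\Po(\frac32\Delta_1)$ copies of $B\vee B'$. Let $V=\hat\Pi\vee\hat\Pi'$.

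Let $F$ be the AND of $F_N(\rho,\Delta)$ and the following independent perturbation:
\begin{itemize}
\item a number of random literals and a number of random 2-clauses, each geometric on $\{0,1,\dots\}$ with mean $U$;
\item for each block size, and each of the three gadgets $V$, $B\vee B'$ and $B\vee B'\vee B''$, a number $j\ge0$ of copies chosen with probability proportional to $e^{-|j-m^2|/m}$.
\end{itemize}
The law of the perturbation does not depend on $(\rho,\Delta)$. Since $\sum_iK_i\le2/\eps$, its total number $Z$ of literals satisfies $\E Z^2\le CU^2$.

An \emph{observable} is a function of the solution set of a formula that vanishes when this set is empty. We write $\av f=\E f(F)$ and
\[
S=\av{x^2},\qquad T=\av{x^3}.
\]
For a gadget $G$, let $f^G(F)$ be the average of $f(F\wedge G)$ over $G$. Let $q(G)$ be the probability that $G$ kills $F$, and put $q_h=q(A_h)$. An observable is \emph{increasing} if adding constraints cannot decrease it as long as the formula stays satisfiable. Both $x$ and $q(G)$ are increasing.

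The perturbation makes averages almost stationary. Shifting a geometric variable of mean $U$ by one multiplies its probabilities by at most $1+1/U$. So $\av{f^\lambda}\le(1+1/U)\av f$ for $f\ge0$ and a random literal $\lambda$, and likewise for a 2-clause. Hence, if $f,g\ge0$, $g$ is increasing and $G=G(a,b)$,
\begin{equation}\label{stat}
\av{g\,f^G}\le\av{(gf)^G}\le e^{(a+b)/U}\av{gf}.
\end{equation}
Adding $G$ gradually gives the first formula below, and (\ref{stat}) then gives the second:
\begin{equation}\label{hazard}
q(G)=\int_0^1(ax+bx^2)^{G_t}\,dt,\qquad \av{g\,q(G)}\le e^{(a+b)/U}\av{g\,(ax+bx^2)} .
\end{equation}
Taking $G=A_h$ and $g=q_h$, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{q2}
\av{q_h^2}\le Ch^2S\qquad(h\le U).
\end{equation}

\subsection{The cavity inequality}

\begin{lemma}\label{cavity}
For $1\le h\le U$,
\begin{equation}\label{cav}
\av{xq_h}\le\Big(1+\frac CU\Big)\av{q(\Pi)\,q_h^\Pi}+\frac{ChU}N\sqrt S+CN^{-3}.
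\end{equation}
Moreover $R=\av{x\,q_{m/\eps}}$ satisfies $\eps^2R\le C(\eps S+\xi)$.
\end{lemma}

\begin{proof}
Fix a variable $y$. By symmetry, $\av{xq_h}$ is the probability that the literal $y$ kills $F$ and that $A_h$ kills $F$.

Call a variable marked if it occurs in the perturbation, or occurs twice in one clause of $F_N$. The number of marked variables has second moment at most $CU^2$. By symmetry, Cauchy--Schwarz and (\ref{q2}), the case where $y$ is marked contributes at most $ChU\sqrt S/N$. The case where $y$ occurs in $A_h$ contributes at most $\av xh/N\le h\sqrt S/N$.

In the remaining case $F=F^\circ\wedge(\bar y\vee\Pi_+)\wedge(y\vee\Pi_-)$. Here $F^\circ$ is obtained by deleting the clauses of $F_N$ in which $y$ occurs, and $\Pi_\pm$ come from those in which it occurs once. The gadgets $\Pi_\pm$ are independent of each other and of $F^\circ$. Each is distributed as $\Pi$ conditioned to avoid $y$, an event of probability at least $1-C/N$. Our event requires that $\Pi_+$ kill $F^\circ$ and that $A_h$ kill $F^\circ\wedge\Pi_-$. With $f=q(\Pi)q_h^\Pi$, its probability is therefore at most $(1+C/N)\,\E f(F^\circ)$.

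The law of $F^\circ$ is that of $F$ given that $y$ does not occur in $F_N$. By symmetry, $\E f(F^\circ)=\E[f(F)I]/\E I$, where $I$ is the number of variables not occurring in $F_N$. We have $\E I\ge cN$. Poisson tail bounds and the bounded differences inequality give $I\le(1+N^{-2/5})\E I$ outside an event of probability at most $Ce^{-cN^{1/5}}$. Since $U\le N^{2/5}$, this proves (\ref{cav}).

By (\ref{stat}) and then (\ref{hazard}),
\begin{equation}\label{crude}
\av{q(\Pi)q_h^\Pi}\le(1+C/U)\,\av{q_h(\rho x+\tfrac32\Delta x^2)} .
\end{equation}
Insert this in (\ref{cav}) with $h=m/\eps$. Since $\rho\le1-\eps$ and $C/U\le\eps/2$, we obtain $\eps R\le C(S+(hU/N)^2+N^{-3})$. Multiplying by $\eps$ and using (\ref{sizes}) gives the bound on $R$.
\end{proof}

\subsection{The interpolation bound for blocks}

The next lemma is the only place where the hypothesis (\ref{hyp}) is used.

\begin{lemma}\label{cubic}
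For every block size $K$,
\[
K^{-3}\av{q_K(q_{2K}-2q_K)+\Delta_1q_K^3}\le C\eta^{1/16}\eps S+C\xi .
\]
\end{lemma}

\begin{proof}
Put $\rho_1=1-\eta$. Let $\mathcal V$ be the AND of $n$ copies of $V$. Let $\mathcal O$ be the AND of $\Po(\rho_1n)$ copies of $B\vee B'$ and $\Po(2\Delta_1n)$ copies of $B\vee B'\vee B''$.

Fix a satisfiable $F$ and introduce $n$ new variables. Let $\mathcal G_0$ consist of $\mathcal O$ and of $F_n(\rho_1,\Delta_1)$ on the new variables. Let $\mathcal G_1$ consist of $\Po(2\rho_1n)$ copies of $\lambda\vee B$ and $\Po(3\Delta_1n)$ copies of $\lambda\vee B\vee B'$, where $\lambda$ is a random literal on the new variables. If $\lambda$ and $B$ kill a given formula with probabilities $a$ and $b$, then
\[
\rho_1(a^2+b^2)+\Delta_1(a^3+2b^3)\ge2\rho_1ab+3\Delta_1ab^2 .
\]
So Lemma~\ref{interp} applies. Eliminating the new variables turns $\mathcal G_1$ into $\mathcal V$, while the two parts of $\mathcal G_0$ involve disjoint variables. By (\ref{hyp}), $1-q(\mathcal V)\ge(1-\eta)(1-q(\mathcal O))$.

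Let $\kappa$ be the probability that the AND of $n$ copies of $\hat\Pi$ kills $F$. Two independent such conjunctions each imply $\mathcal V$, so $q(\mathcal V)\le\kappa^2$. Thus
\begin{equation}\label{VO}
q(\mathcal V)\le q(\mathcal O)+\min(\eta,\kappa^2)\le q(\mathcal O)+\sqrt\eta\,\kappa\min(1,\kappa/\sqrt\eta).
\end{equation}

We first bound the last term. The AND of $j$ copies of $\hat\Pi$ is implied by the AND of its blocks $A_K$, whose number is dominated by $2\,\Po(10j)$. For $j=n\lceil\eta^{-1/2}\rceil$ this number exceeds $m$ with probability at most $e^{-cm}$. As $mK\le m/\eps$,
\[
\tfrac12\min(1,\kappa/\sqrt\eta)\le1-(1-\kappa)^{\lceil\eta^{-1/2}\rceil}\le q_{m/\eps}+e^{-cm}.
\]
For $j=n$, condition on the number of blocks and apply (\ref{hazard}) with $g=q_{m/\eps}$. Since $nK\le U$, this gives $\av{\kappa\,q_{m/\eps}}\le CnKR$. The last term of (\ref{VO}) thus has average at most $C\theta^4nKR+Ce^{-cm}$.

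Next we add the gadgets of $\mathcal V$ and $\mathcal O$ one at a time. Shifting one of the corresponding counts in the perturbation by $j$ multiplies its probabilities by at most $e^{j/m}$. It multiplies them by at least $e^{-j/m}$, except at values below $j$, which for $j\le n$ have total probability at most $Ce^{-cm}$. Since $n/m\le\eta$, $q(V)=q(\hat\Pi)^2$ and $q(B)=\theta q_K$,
\[
\av{q(\mathcal V)}\ge n\big(e^{-\eta}\av{q(\hat\Pi)^2}-Ce^{-cm}\big),\qquad
\av{q(\mathcal O)}\le n\,e^{C\eta}\av{\theta^2q_K^2+2\Delta_1\theta^3q_K^3}.
\]

Finally, after its trivial parts are removed, $\hat\Pi$ consists of $\Po(\theta\rho_1)$ copies of $A_K$ and $\Po(\frac32\theta^2\Delta_1)$ copies of $A_K\vee A_K'$. Keep only the cases where these two numbers are $(1,0)$, $(2,0)$ or $(0,1)$. As $\eta=\theta^8$, this gives
\[
q(\hat\Pi)\ge\theta q_K+\tfrac12\theta^2\big(q_{2K}-2q_K+3\Delta_1q_K^2\big)-C\theta^3q_{2K}.
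\]
The inequality $z^2\ge z_0^2+2z_0(z-z_0)$ with $z_0=\theta q_K$ yields
\[
q(\hat\Pi)^2\ge\theta^2q_K^2+\theta^3q_K\big(q_{2K}-2q_K+3\Delta_1q_K^2\big)-C\theta^4q_{2K}^2 .
\]
Substitute these bounds in the average of (\ref{VO}). The terms $\theta^2\av{q_K^2}$ cancel, and by (\ref{q2})
\[
\theta^3\av{q_K(q_{2K}-2q_K)+\Delta_1q_K^3}\le C\theta^4(K^2S+KR)+Ce^{-cm}.
\]
Divide by $\theta^3K^3$. The claim follows from $K\eps\ge\eta^{1/32}$, the bound on $R$ in Lemma~\ref{cavity}, and $(\theta K)^{-3}\le m^{21}/N$.
\end{proof}

\subsection{The scale of a formula}

Lemma~\ref{cavity} involves a bounded number of literals, and Lemma~\ref{cubic} involves about $K$ of them. To compare the two we need to know that $q_h$ is smooth in $h$, as long as $h$ literals are unlikely to kill.

For a satisfiable formula, let $\Lambda\ge1$ be the expected number of independent random literals needed to kill it. Its \emph{scale} is the increasing observable
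\[
s=\max(1/\Lambda,\,1/U)\le1 .
\]
If $j$ literals kill with probability $z$, then cutting an infinite sequence of literals into groups of $j$ gives $\Lambda\le j/z$. Therefore, for every gadget,
\begin{equation}\label{legs}
q(G)\le s\cdot\E[\text{number of literals of }G],\qquad\text{and in particular } x\le s .
\end{equation}

Two literals $\ell,\ell'$ are in \emph{conflict} if $\ell\wedge\ell'$ kills $F$ but neither literal does alone. The scale of the conflict is $d=\max\{s(F\wedge\ell),s(F\wedge\ell')\}\ge s$. For two independent random literals put $w[g(d)]=\E[\one_{\rm conflict}\,g(d)]$ and $w=w[1]$. For a random literal $\lambda$ we have $x^\lambda=(1-x)x+w$. So the response of $x$ is
\[
u=x^\lambda-x=w-x^2,\qquad\text{and}\qquad |u|\le\bar u:=w+s^2 .
\]

Let $g\ge0$ be nondecreasing and let $f=xg(s)$. Then $f^\lambda\ge(1-x)f+\frac12w[g(d)]$, by the symmetry of conflicts. Since $\av{f^\lambda}\le(1+1/U)\av f$ and $x+1/U\le2s$, we obtain
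\begin{equation}\label{pairs}
\av{w[g(d)]}\le4\av{s^2g(s)},\qquad \av{\bar u\,g(s)}\le5\av{s^2g(s)} .
\end{equation}

Fix a block size $K$ and put
\[
\chi=\one_{\{s\le1/K\}},\qquad \bar\chi=1-\chi,\qquad \sigma=\min(s,1/K).
\]
All errors will be bounded by the \emph{boundary term}
\[
\beta=\beta_K=\av{s^3\psi(Ks)},\qquad \psi(z)=\min(\sqrt z,1/z).
\]
Call an observable $r\ge0$ a \emph{remainder} if $\av{\sigma r}\le C\beta$. Averages and bounded sums of remainders are remainders.

\begin{lemma}\label{smooth}
(i) $\av{\bar\chi\bar u}\le CK\beta$.

(ii) If $G$ is a Poisson gadget of mass at most $12K$, then $|w^G-w|$ and $|(x^2)^G-x^2|$ are remainders. Hence so is $|u^G-u|$.

(iii) If $r$ is a remainder, then $\av{\chi\,\bar u\min(\sigma,K\bar u+Kr)}\le C\beta$.
\end{lemma}

\begin{proof}
(i) This follows from (\ref{pairs}), since $s^2=Ks^3\psi(Ks)$ when $s>1/K$.

(ii) Let $w_-$ be the probability that two random literals are in conflict for $F$ but not for $F\wedge G$. Then $|w^G-w|\le(w^G-w)+2w_-$. A conflict is lost only if $G$ kills $F\wedge\ell$ or $F\wedge\ell'$. By (\ref{legs}), this has probability at most $C\min(1,Kd)$. Since $\sigma\le\min(d,1/K)$, (\ref{pairs}) gives
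\[
\av{\sigma w_-}\le C\av{s^2\sigma\min(1,Ks)}\le C\beta .
\]
By (\ref{stat}), $\av{\sigma(w^G-w)}\le C(K/U)\av{\sigma w}$. This has the same bound, because $K/U\le\min(1,Ks)$. For $x^2$, repeat the argument with pairs of literals that each kill $F$. Such a pair is lost only if $G$ kills $F$.

(iii) Suppose $s\le1/K$, and put $t=\sqrt{s/K}\ge s$. Write $w=w_0+w_1$, where $w_0$ counts the conflicts with $d\le t$. We claim that $w_0\le24st$. Take two independent samples of $\Po(h)$ literals, with $h=1/(4t)$, and let $Y$ count such conflicts between the samples. A literal $\ell$ that belongs to such a conflict is in conflict with a fraction at most $x(F\wedge\ell)\le t$ of the literals. Hence $\E Y=h^2w_0$ and $\E Y^2\le(\E Y)^2+(1+2ht)\E Y$. The second moment inequality and (\ref{legs}) give
\[
\frac{\E Y}{\E Y+3/2}\le q_{2h}\le2hs\le\frac12 .
\]
Thus $\E Y\le6hs$, which proves the claim.

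It follows that $\bar u\le25st+w_1$. Consider separately the case $r\ge\bar u$, the case $w_1\ge25st$, and the remaining case. In each of them,
\[
\bar u\min(\sigma,K\bar u+Kr)\le\sigma r+2\sigma w_1+100\,K^{1/2}\sigma^{3/2}\bar u .
\]
The last term has average at most $C\beta$ by (\ref{pairs}), since $K^{1/2}\sigma^{3/2}s^2=s^3\psi(Ks)$. If $d>t$ then $\sigma\le\min(Kd^2,1/K)$. So (\ref{pairs}) also gives $\av{\chi\sigma w_1}\le4\av{s^2\min(Ks^2,1/K)}\le4\beta$.
\end{proof}

\subsection{Expansion to third order}

\begin{lemma}\label{expand}
Put $X_K=\av{\chi xu}$ and $T_K=\av{\chi x^3}$. Then
\begin{align}
K^{-3}\av{q_K(q_{2K}-2q_K)+\Delta_1q_K^3}&\ge X_K+\Delta_1T_K-C\beta,\label{E1}\\
K^{-1}\av{q(\Pi)q_K^\Pi-\rho xq_K}&\le\tfrac32(\rho^2X_K+\Delta T_K)+C\beta.\label{E2}
\end{align}
\end{lemma}

\begin{proof}
As a function of $h$, $q_h$ vanishes at $0$ and has derivatives $q_h'=x^{A_h}$ and $q_h''=u^{A_h}$. By Lemma~\ref{smooth}(ii), there is a remainder $r$ such that
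\begin{gather*}
q_{2K}-2q_K=K^2(u+O(r)),\qquad q_K=Kx+O(K^2(\bar u+r)),\\
q(\Pi)=\rho x+\tfrac12\rho^2u+\tfrac32\Delta x^2+O(r).
\end{gather*}
For the last formula, add the literals of $\Pi$ first and its 2-clauses afterwards.

Put $\varphi=\rho x+\frac32\Delta x^2$. Since $q_K^\Pi=q(\Pi\wedge A_K)-q(\Pi)$, formula (\ref{hazard}) gives
\begin{equation}\label{diff}
q_K^\Pi-q_K=\int_0^1\big(\varphi^{\Pi_t\wedge A_K}-\varphi^{\Pi_t}\big)\,dt=\rho Ku+O(Kr).
\end{equation}
The second equality uses $x^{\Pi_t\wedge A_K}-x^{\Pi_t}=\int_0^Ku^{\Pi_t\wedge A_h}\,dh$ and Lemma~\ref{smooth}(ii), with $r$ enlarged if needed.

By (\ref{legs}), both $q_K$ and $q_K^\Pi$ are at most $CK\sigma$. When $\chi=1$ we also have $x\le\sigma$, so both are equal to
\begin{equation}\label{linear}
Kx+O\big(K\min(\sigma,K\bar u+Kr)\big).
\end{equation}

We now prove (\ref{E1}). By (\ref{linear}) and Lemma~\ref{smooth}(iii), $\av{\chi q_K(q_{2K}-2q_K)}=K^3(X_K+O(\beta))$. When $\chi=0$, the product $q_K(q_{2K}-2q_K)$ is at least $-1\ge-K^3s^3\psi(Ks)$. Finally $q_K\ge1-e^{-Kx}$, so $q_K^3\ge\chi K^3(x^3-2Ks^4)$, and $\av{\chi Ks^4}\le\beta$.

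For (\ref{E2}), write
\[
q(\Pi)q_K^\Pi-\rho xq_K=(q(\Pi)-\rho x)\,q_K^\Pi+\rho x\,(q_K^\Pi-q_K).
\]
By (\ref{linear}) and Lemma~\ref{smooth}(i),(iii), the first term has average $K(\frac12\rho^2X_K+\frac32\Delta T_K+O(\beta))$. By (\ref{diff}), the part of the second term with $\chi=1$ has average $K(\rho^2X_K+O(\beta))$. For the part with $\chi=0$, drop the negative term of the integral in (\ref{diff}) and apply (\ref{stat}) with $g=\bar\chi x$. Its average is then at most $C\av{\bar\chi x^2}\le CK\beta$.
\end{proof}

\subsection{Summing over scales}

\begin{proof}[Proof of Proposition~\ref{step}]
\emph{One block size.} Take $h=K$ in (\ref{cav}). By (\ref{crude}) and (\ref{q2}), $\av{q(\Pi)q_K^\Pi}\le CKS$. By (\ref{sizes}), $U\sqrt S/N\le\eps S/m+\xi$. Hence (\ref{E2}) gives
\[
\eps K^{-1}\av{xq_K}\le\tfrac32(\rho^2X_K+\Delta T_K)+C(\beta+\eps S/m+\xi).
\]
The left side is at least $\frac12\eps\av{\chi x^2}\ge\frac12(\eps S-\beta)$, because $K\eps\le1$. On the other hand, Lemma~\ref{cubic} and (\ref{E1}) give
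\[
X_K\le-\Delta_1T_K+C(\beta+\eta^{1/16}\eps S+\xi).
\]
For $c_0$ small we have $\rho^2\Delta_1\ge\Delta+\delta/2$, and the small multiples of $\eps S$ can be absorbed on the left. Therefore
\begin{equation}\label{one}
\eps S+\delta T_K\le C(\beta_K+\xi).
\end{equation}

\emph{From $x$ to $s$.} Let $z>1/U$. If $s\ge z$ then $\Lambda\le1/z$, so $q_{2/z}\ge1/2$ by Markov's inequality. By (\ref{hazard}),
\[
\av{\one_{\{s\ge z\}}}\le2\av{\one_{\{s\ge z\}}q_{2/z}}\le\frac Cz\av{x\one_{\{s\ge z\}}}.
\]
Multiply by $3z^2$ and integrate from $1/U$ to $1/K$. This gives $\av{\sigma^3}\le\xi+C\av{x\sigma^2}$. We have $\av{\bar\chi x\sigma^2}\le\beta$, and Young's inequality gives $Cxs^2\le\frac12s^3+C'x^3$. Hence $\av{\chi s^3}\le C(T_K+\beta+\xi)$. The same argument with the integral extended to $z=1$ gives $\av{s^3}\le C(T+\xi)$. So (\ref{one}) implies, for an absolute constant $C_1\ge1$,
\begin{equation}\label{each}
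\eps S+\delta\av{s^3\one_{\{K_is\le1\}}}\le C_1\av{s^3\psi(K_is)}+C_1\xi\qquad(0\le i<J).
\end{equation}

\emph{All block sizes.} Let $\alpha=1-\delta/(8C_1)$, and let $i(s)$ be the least $i\ge0$ with $2^{-i}s\le\eps$. Summing geometric series, and using $\alpha\ge3/4$, we find
\[
\sum_{i<J}\alpha^i\psi(K_is)\le8\alpha^{i(s)},\qquad
\delta\sum_{i<J}\alpha^i\one_{\{K_is\le1\}}\ge8C_1(\alpha^{i(s)}-\alpha^J).
\]
Multiply (\ref{each}) by $\alpha^i$ and sum over $i$. The terms $\av{s^3\alpha^{i(s)}}$ cancel, leaving $\eps S\le C_1\xi+8C_1\alpha^J\av{s^3}$. Since $\alpha^J\le C\eta^{c\delta}$, a suitable choice of $c_0$ and $C_0$ gives
\begin{equation}\label{slope}
2\eps S\le\tau T+\frac C{mN}.
\end{equation}

\emph{Integration.} Let $\tilde P(\rho,\Delta)\le P_N(\rho,\Delta)$ be the probability that the perturbed formula is satisfiable, and let $\Delta$ now be as in the proposition. Move in unit time along the segment from $(1-3\eps,\Delta)$ to $(1-\eps,\Delta-\tau)$. By (\ref{russo}) and (\ref{slope}), the derivative of $\tilde P$ is $N(\tau T-2\eps S)\ge-C/m$. Thus
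\[
P_N(1-\eps,\Delta-\tau)\ge\tilde P(1-3\eps,\Delta)-C/m .
\]
It remains to pay for the perturbation, which is implied by the AND of its $Z$ random literals. For $x\le1/2$ and $t>0$ we have $x\le1-e^{-tx^2}+2/t$. Indeed, either $x\le2/t$, or $tx^2\ge2x$ and $1-e^{-2x}\ge x$. So replacing one random literal by $\Po(t)$ random 2-clauses raises the probability of satisfiability by at most $2/t$. Given $Z\ge1$, replace all $Z$ literals in turn with $t=\eps N/Z$. By (\ref{sizes}),
\[
\tilde P(1-3\eps,\Delta)\ge P_N(1-2\eps,\Delta)-\frac{2\E Z^2}{\eps N}\ge P_N(1-2\eps,\Delta)-Cm^{-4}.
\]
This completes the proof.
\end{proof}

\section{Finite-size scaling}

\subsection{Away from the 2-SAT line}

We first show that any transition at which the 2-clauses are subcritical has width $O(N^{-1/2})$. This gives Theorem~\ref{main}(b), and it also provides the starting point of the iteration.

\begin{proposition}\label{conc}
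Fix $p<1$ and $\bar\gamma<1/(1-p)$. There is $C=C(p,\bar\gamma)$ such that, whenever $0\le\gamma_1<\gamma_2\le\bar\gamma$ and $L=\sqrt N(\gamma_2-\gamma_1)\ge1$,
\[
\big(1-P_N^p(\gamma_1)\big)P_N^p(\gamma_2)\le CL^{-2/3},\qquad N\int_{\gamma_1}^{\gamma_2}\E x\,d\gamma\le CL .
\]
\end{proposition}

\begin{proof}
Start from the formula at density $\gamma_1$ and add clauses at rate one, obtaining formulas $F_t$ for $0\le t\le L\sqrt N$. Let $H$ be the length of time for which $F_t$ is satisfiable. We also need the variant $(n,j)$ of this process. It keeps only the clauses on the first $n$ variables, and has $j$ extra random 2-clauses on these variables from time $0$.

In each variant, let $D(G)$ be the decrease of $H$ when $G$ is added at time $0$. Let $\mu_k(n,j)=\E D(G)^2$ for a random $k$-clause $G$ on the $n$ variables.

The Poincar\'e inequality for Poisson processes \cite[Ch.~18]{LP} bounds the variance of a function by the expected squared change caused by one added point, integrated against the intensity. A clause has its largest effect when added at time $0$, and a 3-clause is weaker than the OR of its first two literals. Hence
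\begin{equation}\label{poincare}
L^2N\big(1-P_N^p(\gamma_1)\big)P_N^p(\gamma_2)\le\operatorname{Var}H\le\bar\gamma N\mu_2(N,0).
\end{equation}

\emph{From a literal to a 2-clause.} Let $n\ge N/4$. Given the process, let $y(t)$ be the probability that $D(\ell)>t$ for a random literal $\ell$. This function is nonincreasing, and equals $x(F_{H-t})$ for almost every $t<H$. Put
\[
Q=\int y(t)^2\,dt=\int_0^Hx(F_t)^2\,dt,\qquad Y=\int2t\,y(t)\,dt .
\]
Then $\E Y=\mu_1$. The 2-clauses arrive at rate at least $(1-p)/16$, and the integrated killing rate up to time $H$ is dominated by an exponential variable of mean one. So $\E Q^2\le C$. Since $D(\ell\vee\ell')=\min(D(\ell),D(\ell'))$, the conditional second moment for a 2-clause is
\[
\int2t\,y(t)^2\,dt\le2t_0Q+y(t_0)Y\le2t_0Q+(Q/t_0)^{1/2}Y
\]
for any $t_0>0$. The choice $t_0=Y^{2/3}Q^{-1/3}$ bounds this by $3(QY)^{2/3}$. By H\"older's inequality,
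\begin{equation}\label{mu2}
\mu_2(n,j)\le C\mu_1(n,j)^{2/3}.
\end{equation}

\emph{From 2-clauses back to a literal.} Let $n\ge N/2$. Let $\mathcal I$ consist of $\ell$ and all literals reachable from it by implications of the Poisson 2-clauses present at the final time. Its size is dominated by the total progeny of a branching process with $\Po((1-p)\bar\gamma)$ offspring, so it has exponential tails. Call the outcome bad if $|\mathcal I|>N/4$, or $\mathcal I$ contains two opposite literals, or an extra clause meets the variables of $\mathcal I$, or a 3-clause meets them in two or more positions. This has probability at most $C(1+j)\E|\mathcal I|^2/N\le C(1+j)/N$.

Otherwise, set all literals of $\mathcal I$ to true. Every 2-clause meeting their variables is then satisfied. Every 3-clause meeting them is satisfied or becomes a 2-clause. Given $\mathcal I$, the number $M$ of these new 2-clauses is Poisson with mean at most $C|\mathcal I|$, and they are uniform on the remaining variables. They are independent of the clauses avoiding the variables of $\mathcal I$, which form a copy of the variant $(n-|\mathcal I|,j)$.

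The value of $H$ in this smaller process is at least its original value. Once the $M$ new clauses are added to it at time $0$, any of its solutions extends to a solution of the original formula with $\ell$ true. So $D(\ell)$ is at most the decrease caused by these $M$ clauses. Adding them one at a time and using Cauchy--Schwarz, we get
\begin{equation}\label{mu1}
\mu_1(n,j)\le C(1+j)L^2+\E\Big[\one_{\{|\mathcal I|\le N/4\}}\,M\sum_{i<M}\mu_2(n-|\mathcal I|,j+i)\Big].
\end{equation}

\emph{Closing the recursion.} Let $\Phi$ be the supremum of $\mu_1(n,j)/(1+j+N-n)$ over $N/4\le n\le N$ and $j\ge0$. It is finite because $\mu_1\le L^2N$. For the same reason, the ratio is at most $2L^2$ when $n<N/2$. By (\ref{mu2}) and (\ref{mu1}), $\Phi\le C(L^2+\Phi^{2/3})$, and so $\Phi\le CL^2$.

Thus $\mu_1(N,0)\le CL^2$ and $\mu_2(N,0)\le CL^{4/3}$. The first claim follows from (\ref{poincare}). The left side of the second claim equals $\E D(\ell)\le\mu_1(N,0)^{1/2}$.
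\end{proof}

Concentration and interpolation combine as in \cite{AM,Carenini} to remove any dependence on subsequences.

\begin{lemma}\label{poly}
Let $p<1$ and $0\le\gamma'<\gamma<1/(1-p)$. If $\limsup_NP_N^p(\gamma)>0$, then $1-P_N^p(\gamma')=O(N^{-1/3})$.
\end{lemma}

\begin{proof}
Split the variables into two groups of sizes $N_1$ and $N_2$. The order parameter $x$ is the weighted mean of its values on the two groups. Convexity of $x^2$ and $x^3$ and Lemma~\ref{interp} give $P^p_{N_1+N_2}\ge P^p_{N_1}P^p_{N_2}$.

Choose $\gamma'<\gamma_3<\gamma_2<\gamma_1<\gamma$. Let $g(N)$ be the largest $t\le\gamma_1$ with $P_N^p(t)\ge1/2$. By Proposition~\ref{conc}, $g(n)=\gamma_1$ for infinitely many $n$. Also $P^p_{N_1+N_2}\ge1/4$ at $\min(g(N_1),g(N_2))$, so the same proposition gives
\[
g(N_1+N_2)\ge\min(g(N_1),g(N_2))-C(N_1+N_2)^{-1/2}.
\]
Split $j$ repeatedly into $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. The losses form a geometric series, so $g(jn)\ge g(n)-Cn^{-1/2}$ for all $j$. Hence there is an $n$ with $P^p_{jn}(\gamma_2)\ge1/2$ for all $j$.

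Deleting fewer than $n$ variables with their clauses changes the densities by $o(1)$. So $P^p_N(\gamma_3)\ge1/2$ for all large $N$. Apply Proposition~\ref{conc} once more, between $\gamma'$ and $\gamma_3$.
\end{proof}

\subsection{Approaching the 2-SAT line}

\begin{proof}[Proof of Theorem~\ref{criterion}]
The expected number of solutions is at most $2^Ne^{-(\Delta+\delta)N/8}$, so the hypothesis forces $\Delta+\delta<6$. Put $\delta'=\delta/6$ and $\Delta_0=\Delta+5\delta'$. Let $\eta_0$ be the power of $2$ in $(\eta,2\eta]$. Lemma~\ref{poly}, applied on the ray through $(1-\eta_0,\Delta_0)$, gives
\begin{equation}\label{base}
1-P_N(1-\eta_0,\Delta_0)=O(N^{-1/3}).
\end{equation}

\emph{Small systems of polynomial size.} Define
\[
\eta_j=\eta_0^{40^j},\quad \delta_j=2^{-j}\delta',\quad \tau_j=C_0\eta_j^{c_0\delta_j},\quad
\Delta_{j+1}=\Delta_j-\delta_j-\tau_j\log_2\frac{\eta_j}{\eta_{j+1}} .
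\]
If $C_*$ is large enough, then $\eta_j\le c_0\delta_j$ for all $j$, and
\[
\sum_j\tau_j\log_2\frac{\eta_j}{\eta_{j+1}}\le C_0\log_2\frac1{\eta_0}\sum_j40^{j+1}\eta_0^{c_0\delta'20^j}\le\delta' .
\]
Hence $\Delta_j\ge\Delta+2\delta'$ for all $j$.

Let $C_2=C_0/(1-8^{-1/20})$. This constant is chosen so that an application of Proposition~\ref{step} preserves the bound $C_2(N\eps^3)^{-1/20}$ on the probability of unsatisfiability. For a large integer $l\ge7$ put $n_j=\eta_j^{-l}$. We claim that
\begin{equation}\label{induct}
1-P_N(1-\eta_j,\Delta_j)\le C_2(N\eta_j^3)^{-1/20}\le\eta_j\qquad\text{for all }N\ge n_j .
\end{equation}
For $l$ large, the second inequality holds for every $j$, and the first holds for $j=0$ by (\ref{base}).

Assume (\ref{induct}) for $j$. Then (\ref{hyp}) holds with $n_j$, $\eta_j$ and density $\Delta_j$. If $N\ge n_{j+1}$ and $\eps\ge\eta_{j+1}$, then $N\eps^3\ge\eta_j^{-40(l-3)}\ge(n_j/\eta_j)^{20}$. Start at density $\Delta_j-\delta_j$ and apply Proposition~\ref{step} with slack $\delta_j$, successively for $\eps=\eta_j/2,\eta_j/4,\dots,\eta_{j+1}$. This proves (\ref{induct}) for $j+1$.

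\emph{Down to $N^{-1/3}$.} We now know (\ref{hyp}) for every pair $(n_j,\eta_j)$, at density $\Delta+2\delta'$. Fix a large $j_0$. Let $\eps<\eta_{j_0}$ be a power of $2$ such that $N\eps^3$ exceeds a large constant. Start from (\ref{induct}) for $j_0$ at density $\Delta+\delta'$, and halve the distance from the 2-SAT line until it reaches $\eps$.

For the step that arrives at distance $\eps'$, put
\[
\zeta=\max\big(\eps',\,(N\eps'^3)^{-1/(20l+20)}\big)\le\eta_0,
\]
and choose $j$ with $\eta_{j+1}<\zeta\le\eta_j$. Then $\eps'\le\eta_j$ and $N\eps'^3\ge(n_j/\eta_j)^{20}$. So Proposition~\ref{step} applies with this $j$ and slack $\delta'$. Its cost in density is at most $C_0\zeta^{c_0\delta'/40}$.

The sum of these costs is bounded by two geometric series. One is dominated by its term at $\eps'=\eta_{j_0}/2$, and the other by its term at $\eps'=\eps$. The sum is therefore less than $\delta'$ once $j_0$ and $N\eps^3$ are large. This gives $1-P_N(1-\eps,\Delta)\le C_2(N\eps^3)^{-1/20}$. All other values of $N$ and $\eps$ follow by monotonicity, after increasing the constant.
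\end{proof}

\subsection{The exponents and the frozen variables}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Here $p/(1-p)<\Delta_c$. Put $\gamma(\lambda)=(1+\lambda N^{-1/3})/(1-p)$. Theorem~\ref{criterion} gives
\[
1-P_N^p(\gamma(-\lambda))\le C\lambda^{-3/20}\qquad(0<\lambda<N^{1/3}).
\]
We use two estimates from \cite{BBCKW}, valid for each fixed large $\lambda$ and all large $N$. A uniform 2-SAT formula with $N+\lambda N^{2/3}$ clauses is satisfiable with probability at most $e^{-c\lambda^3}$. One with $N-\lambda N^{2/3}$ clauses is unsatisfiable with probability at least $c\lambda^{-3}$.

Our formula contains a uniform 2-SAT formula whose number of clauses is $\rho N+o(N^{2/3})$ with high probability. So, with a smaller $c$,
\[
P_N^p(\gamma(\lambda))\le e^{-c\lambda^3}+o(1),\qquad 1-P_N^p(\gamma(-\lambda))\ge c\lambda^{-3}-o(1).
\]
The two upper bounds place the window within $O(N^{-1/3})$ of $1/(1-p)$. Now choose a large $\lambda$ with $C\lambda^{-3/20}\le1/2$. If $a<c(2\lambda)^{-3}$, the window contains $[\gamma(-2\lambda),\gamma(-\lambda)]$ for large $N$.

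(b) Here $p/(1-p)>\Delta_c$. By the definition of $\Delta_c$ and monotonicity, there is $\gamma'<1/(1-p)$ at which $P_N^p$ does not tend to one. By Lemma~\ref{poly}, $P_N^p(\bar\gamma)\to0$ for $\gamma'<\bar\gamma<1/(1-p)$. So the window eventually lies below $\bar\gamma$. Proposition~\ref{conc}, applied to its endpoints, gives $W_N(p,a)=O(N^{-1/2})$.

For the lower bound, note that the window stays away from $\gamma=0$, since very sparse formulas are satisfiable with high probability. There the total variation distance between $\Po(\gamma N)$ and $\Po(\gamma N+L\sqrt N)$ is $O(L)$. A drop of $1-2a$ in probability therefore requires $L$ to be bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{backbone}]
Consider the event that satisfiability is lost at a density in an interval $\Gamma$, and that the last satisfiable formula has $x$ in a set $E$. The killing rate is at most $Nx^2$, so this event has probability at most
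\begin{equation}\label{last}
N\int_\Gamma\E[x^2\one_{\{x\in E\}}]\,d\gamma .
\end{equation}

For $p>p_c$, take an interval $\Gamma$ of length $LN^{-1/2}$ that contains the transition with probability close to one, and take $E=[0,z]$. By Proposition~\ref{conc}, (\ref{last}) is at most $CzL$. This is small when $z$ is small.

For $p\in[p_1,p_2]$, let $\Gamma$ be given by $|\rho-1|\le LN^{-1/3}$. For large $L$ it contains the transition with probability close to one, uniformly in $p$ by monotonicity in $\Delta$. For $E=[0,zN^{-1/3}]$, (\ref{last}) is at most $CLz^2$. For $E=[zN^{-1/3},1]$, it is at most
\[
\frac{N^{1/3}}z\int_\Gamma N\,\E x^3\,d\gamma=\frac{N^{1/3}}z\int_\Gamma(-\partial_\Delta P_N)\,d\gamma .
\]
Integrate over $p$, using $d\rho\,d\Delta=\gamma\,d\gamma\,dp$ and $\int(-\partial_\Delta P_N)\,d\Delta\le1$. The result is at most $CL/z$, which is small when $z$ is large. Since $b_N=2Nx$, the theorem follows.
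\end{proof}

\section{Conclusions and perspectives}

For $p\ne p_c$ the finite-size scaling of random $(2+p)$-SAT has two regimes. Below $p_c$ the window has the 2-SAT exponent $\nu=3$. Above $p_c$ a finite fraction of the variables is frozen at the transition, and $\nu=2$. There is no range of intermediate exponents. Our theorems concern SAT and not the XOR model of \cite{LRZ}, but they suggest that the intermediate values measured there come from a slow crossover near the tricritical point.

We have not determined the exponent at $p=p_c$. The renormalization step needs slack in the density of 3-clauses, and at that point none is available. We also do not obtain the limiting profile inside either window, and the power $1/20$ in Theorem~\ref{criterion} is not meant to be sharp. The upper bound $N^{2/3}$ on the number of frozen variables is proved only on average over $p$, and it would be desirable to have it for each $p<p_c$.

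Finally, the proof shows that solutions exist up to the 2-SAT window without constructing them. Whether they can be found in polynomial time for every $p<p_c$, as the proposed link between continuous transitions and easy instances would require, is not settled here.

\end{document}
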